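# The copula of a stable process determines its margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising–Hüsler–Reiss processes combine a model for the dependence of jumps with stable margins of arbitrary index and skewness. We show that these marginal parameters can be recovered from the ranks of the increments. For every stable Pareto Lévy measure and two-sided margins with indices different from one, the copula determines the process up to drift and scale. Independence and perfect dependence are the only obstructions. For a class of dependence structures containing the Hüsler–Reiss model, we give an explicit inversion formula that also covers index one and non-stable heavy-tailed margins. Within this class, only stable processes have the same copula at two different times. As an application, we estimate all parameters of an Ising–Hüsler–Reiss process other than drift and scale from ranks, at rate $n^{-1/2}$.

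## 1. Introduction

A Lévy process $\mathbf L=(\mathbf L(t))_{t\ge0}$ in $\mathbb R^d$ is specified by a drift, a covariance matrix and a Lévy measure $\Lambda$. Lévy copulas (Kallsen and Tankov, 2006) and Pareto Lévy measures (Eder and Klüppelberg, 2012) split $\Lambda$ into its margins and a standardized measure $\Lambda^\star$, which can be modeled separately. Path-wise conditional independence of the jump components depends only on $\Lambda^\star$ (Engelke, Ivanovs and Thøstesen, 2024).

Brück, Engelke and Volgushev (2026) use this separation to define Ising–Hüsler–Reiss (IHR) processes. Their measure $\Lambda^\star$ encodes a graph, and the $j$th margin is stable with a freely chosen index $\alpha_j$ and skewness $\beta_j$. The copula of $\mathbf L(t)$ does not depend on $t$, and its behavior in the corners of the unit cube reveals $\Lambda^\star$. This allows them to learn the graph without knowing the margins.

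In this work, we ask what the rest of the copula contains. For general random vectors, Sklar's theorem allows any copula to be combined with any margins. The corner limits are also of no help, since they are the same for all $\alpha_j$ and $\beta_j$. Nevertheless, our main result shows that the copula determines the margins. For two stable processes,

$$\mathbf L(1),\ \tilde{\mathbf L}(1)\text{ have the same copula}\iff \tilde{\mathbf L}(1)\overset d=(a_jL_j(1)+b_j)_{j}\ \text{ for some }a_j>0,\ b_j\in\mathbb R,$$

provided that no index equals one and each component is nontrivially dependent on some other component. No regularity of $\Lambda^\star$ is needed.

Our second result locates this information on the edges of the copula. Let $U_j$ and $Q_j$ be the probability transform and the quantile function of $L_j(1)$. For an IHR process with any indices,

$$\mathbb P\big(U_j\notin[q,1-q],\ v<U_k\le v'\big)\sim K\,q^{2+1/\alpha_k}\{Q_k(v')-Q_k(v)\},\qquad q\to0. \tag{1.1}$$

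The event is caused by two large jumps that cancel in component $k$. Their sum is locally uniform, so the copula reveals Lebesgue measure on the original scale of $L_k(1)$. The formula extends to regularly varying margins and processes with a Brownian part. A differentiated version of it yields rank-based estimators with the parametric rate.

The closest results we know concern elliptical laws, including sub-Gaussian stable laws. Their tail index can be computed from Kendall's tau and the tail dependence coefficient (Hult and Lindskog, 2002), and Derumigny and Fermanian (2022) study identification of the elliptical generator. In the elliptical stable family, tail dependence changes with the index, whereas here it stays fixed. For a common index $\alpha$, the exponent in (1.1) corresponds to the known critical order $2\alpha+1$ for conditional moments of stable vectors (Cioczek-Georges and Taqqu, 1995). All proofs are in the Appendix.

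## 2. Background

We write $V=\{1,\dots,d\}$. The letter $M$ denotes constants that may change from line to line.

### 2.1. Stable processes

A *Pareto Lévy measure* (PLM) is a measure $\Lambda^\star$ on $\mathbb R^d\setminus\{\mathbf 0\}$ with $\Lambda^\star(\pm z_j>x)=1/x$ for all $x>0$ and $j\in V$. It is *stable* if $\Lambda^\star(tA)=t^{-1}\Lambda^\star(A)$ for all $t>0$.

**Definition 2.1.** A *stable process* is a Lévy process without Brownian part whose Lévy measure is the image of a stable PLM under the coordinatewise maps

$$T_j(z)=\pm(c_j^\pm|z|)^{1/\alpha_j}\quad\text{for }\pm z\ge0, \tag{2.1}$$

where $\alpha_j\in(0,2)$ and $c_j^\pm>0$. Its skewness parameters are $\beta_j=(c_j^+-c_j^-)/(c_j^++c_j^-)$.

With a common index, $\mathbf L(1)$ ranges over all non-Gaussian stable vectors with no degenerate or totally skewed margin. In general, $\mathbf L(t)$ has the law of $(t^{1/\alpha_j}L_j(1))_j$ up to a shift, so the process has a single copula. By Kallsen and Tankov (2006, Theorem 5.1),

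$$\lim_{q\to0}q^{-1}\mathbb P(U_j\le q,\ U_k\le q)=\chi_{jk}^{(-1,-1)},\qquad \chi_{jk}^{(o,o')}:=\Lambda^\star(oz_j>1,\ o'z_k>1), \tag{2.2}$$

and likewise in the other three corners.

### 2.2. Ising–Hüsler–Reiss processes

An IHR process (Brück et al., 2026) is a stable process whose PLM is, on each orthant $\mathbf o\in\{-1,1\}^d$, a reflected Hüsler–Reiss measure with weight $2\mathbb P(\mathbf B=\mathbf o)$. Here $\mathbf B$ follows a zero-field Ising model with interaction matrix $\Psi$. The Hüsler–Reiss measure has a strictly conditionally negative definite variogram $\Gamma$ and precision matrix $\Theta=(-\Pi\Gamma\Pi/2)^+$, where $\Pi$ projects onto $\mathbf 1^\perp$. By their Theorem 3.1, the paths $L_j$ and $L_k$ are conditionally independent given the others exactly when $\Theta_{jk}=\Psi_{jk}=0$.

We only need the bivariate margins. Under $\Lambda^\star$, given $z_j$,

$$\log|z_k/z_j|\sim N(-\Gamma_{jk}/2,\ \Gamma_{jk}), \tag{2.3}$$

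and $\operatorname{sgn}(z_jz_k)$ is an independent sign with mean $\mu_{jk}=\mathbb E[B_jB_k]\in(-1,1)$. With $\Phi$ the standard normal distribution function,

$$\chi_{jk}^{(o,o')}=(1+oo'\mu_{jk})\big\{1-\Phi(\sqrt{\Gamma_{jk}}/2)\big\}. \tag{2.4}$$

## 3. Identification of the margins

### 3.1. General stable processes

Call $j\in V$ *linked* if, for some $k\ne j$, the copula of $(L_j(1),L_k(1))$ is not the independence, comonotone or countermonotone copula.

**Theorem 3.1.** *Let $\mathbf L$ and $\tilde{\mathbf L}$ be stable processes with the same copula and with all indices different from one. If $j$ is linked, then $\tilde\alpha_j=\alpha_j$ and $\tilde\beta_j=\beta_j$. If every $j$ is linked, there are $a_j>0$ and $b_j\in\mathbb R$ such that*

$$\tilde{\mathbf L}\overset d=\big((a_jL_j(t)+b_jt)_{j\in V}\big)_{t\ge0}.$$

*Conversely, if $j$ is not linked, every value of $(\alpha_j,\beta_j)$ is compatible with the copula.*

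The PLM may be discrete or singular and may charge the axes. For indices above one, the proof shows that the copula determines a Riemann surface, and that the original scale of the margin uniformizes this surface. For indices below one, the copula has a singularity at the level of the center of the margin. The strength of the singularity determines the index, and its position determines the skewness.

### 3.2. An inversion formula

Under a moment condition on the PLM, the identification becomes explicit and extends beyond stable margins.

**Assumption 3.1.** The Lévy process $\mathbf L$ has arbitrary drift and Brownian part. Its Lévy measure is the image of a stable PLM $\Lambda^\star$ under increasing homeomorphisms $T_j$ of $\mathbb R$ fixing $0$. Moreover:

(i) The marginal Lévy measures have densities with $\lambda_j(\pm x)\sim\alpha_jc_j^\pm x^{-1-\alpha_j}\ell_j(x)$ as $x\to\infty$, where $\alpha_j>0$, $c_j^\pm>0$ and $\ell_j$ is slowly varying.

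(ii) For each $k$ there is $j\ne k$ such that the $(j,k)$-margin of $\Lambda^\star$ is concentrated neither on $\{z_j=z_k\}$ nor on $\{z_j=-z_k\}$, and

$$\int_{|z_j|>1}|z_k|^{-p}\,\Lambda^\star(d\mathbf z)<\infty\quad\text{for some }p>1+1/\alpha_k. \tag{3.1}$$

By (2.3), every pair in a Hüsler–Reiss PLM satisfies (ii). Choose $a_j(r)\to\infty$ with $r\,a_j(r)^{-\alpha_j}\ell_j(a_j(r))\to1$. For stable margins we can take $a_j(r)=r^{1/\alpha_j}$.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $(j,k)$ be as in (ii). There is $K\in(0,\infty)$ such that, for all $0<v<v'<1$,*

$$\lim_{q\to0}\frac{a_k(1/q)}{q^2}\,\mathbb P\big(U_j\notin[q,1-q],\ v<U_k\le v'\big)=K\{Q_k(v')-Q_k(v)\}.$$

**Corollary 3.1.** *Let $\mathbf L$ and $\tilde{\mathbf L}$ satisfy Assumption 3.1. If $\mathbf L(s)$ and $\tilde{\mathbf L}(t)$ have the same copula, their laws agree up to coordinatewise location and scale. In particular, the copula of an IHR process determines $(\Theta,\Psi,\boldsymbol\alpha,\boldsymbol\beta)$ for all $\boldsymbol\alpha\in(0,2)^d$.*

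Assumption 3.1 prescribes only the tail behavior of the marginal densities, yet the copula also identifies their small jumps and the Brownian part. We further obtain a converse to the time invariance used by Brück et al. (2026, Corollary 3.1).

**Corollary 3.2.** *Let Assumption 3.1 hold and fix $0<s<t$. Then $\mathbf L(s)$ and $\mathbf L(t)$ have the same copula if and only if $\mathbf L$ is a stable process.*

Semistable margins show that regular variation cannot be dropped from this statement.

## 4. Estimation from ranks

Suppose that we observe $n$ equally spaced increments of an IHR process in fixed dimension $d\ge2$. Each component of the increments may have passed through an unknown strictly increasing transformation. The copula $C_\vartheta$ of a pair $(j,k)$ has parameter

$$\vartheta_{jk}=(\alpha_j,\alpha_k,\beta_j,\beta_k,\Gamma_{jk},\mu_{jk})\in\Omega:=(0,2)^2\times(-1,1)^2\times(0,\infty)\times(-1,1).$$

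Let $\widehat C_{jk}$ be the empirical copula, and let $\Omega_0\subset\Omega$ be a compact set containing the true parameters. We use a minimum distance estimator (cf. Tsukahara, 2005),

$$\widehat\vartheta_{jk}\in\arg\min_{\vartheta\in\Omega_0}\|\widehat C_{jk}-C_\vartheta\|_\infty .$$

Compute $\widehat\Theta$ from $\widehat\Gamma$. Let $\widehat\Psi$ solve $\mathbb E_\Psi[B_jB_k]=\widehat\mu_{jk}$ for all $j<k$, with $\widehat\Psi=0$ if there is no solution.

**Theorem 4.1.** *For every IHR process, the errors $\widehat\vartheta_{jk}-\vartheta_{jk}$, $\widehat\Theta-\Theta$ and $\widehat\Psi-\Psi$ are $O_P(n^{-1/2})$. If $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$, then with probability tending to one, the pairs $j\ne k$ with $|\widehat\Theta_{jk}|+|\widehat\Psi_{jk}|>\tau_n$ are exactly the edges of the conditional independence graph.*

For their variogram estimator with threshold $q_n$, Brück et al. (2026) obtain the bound $O_P(q_n^\zeta\log^2q_n+(nq_n)^{-1/2})$ with $\zeta<1$, which is slower than $n^{-1/3}$. Their graph recovery assumes an incoherence condition and that $\Psi_{jk}=0$ whenever $\Theta_{jk}=0$. Theorem 4.1 needs neither assumption. Its estimator is more expensive to compute, since $C_\vartheta$ must be evaluated by Fourier inversion.

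## 5. Conclusion

The margins and the PLM of a stable process can be chosen separately, but the copula of its increments records both. For IHR processes, the indices and skewness parameters are therefore estimable from ranks at the same rate as the dependence parameters. We have not treated totally skewed margins, or index one for PLMs that violate Assumption 3.1(ii).

## Appendix A. Proof of Theorem 3.1

Relabel a pair with nontrivial copula as $(1,2)$ and put $(X,Y)=(L_1(1),L_2(1))$. Its law is not concentrated on a line, and its Lévy measure $\Lambda$ charges an open quadrant. After a shift, $\mathbb Ee^{i\xi X+i\eta Y}=e^{-\psi(\xi,\eta)}$ with

$$\psi(\xi,\eta)=-\int\big(e^{i\xi x+i\eta y}-1-i\xi x\mathbf 1_{\alpha_1>1}-i\eta y\mathbf 1_{\alpha_2>1}\big)\,d\Lambda .$$

The law at time $t$ is then that of $(t^{1/\alpha_1}X,t^{1/\alpha_2}Y)$. For $\xi>0$ we have $\psi(\xi,0)=\sigma\xi^{\alpha_1}$ with $\operatorname{Re}\sigma>0$. The distribution function $F$ of $X$ satisfies $F'>0$ on $\mathbb R$, and

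$$F(0)=\tfrac12-(\pi\alpha_1)^{-1}\arctan\{\beta_1\tan(\pi\alpha_1/2)\}; \tag{A.1}$$

see Zolotarev (1986). The corresponding objects for $\tilde{\mathbf L}$ carry a tilde.

Since the copulas agree, we may take $(\tilde X,\tilde Y)=(f(X),g(Y))$, where $f=\tilde F^{-1}\circ F$ and $g$ is defined likewise. For bounded measurable $\phi$, put $\tilde\phi=\phi\circ g^{-1}$ and $H_\phi(x)=\mathbb E[\phi(Y);X\le x]$. Then

$$G_\phi:=H_\phi\circ F^{-1}=\tilde H_{\tilde\phi}\circ\tilde F^{-1},\qquad G_\phi'(F(x))=\mathbb E[\phi(Y)\mid X=x]. \tag{A.2}$$

### A.1. Regularity

For $s>1$, the Gevrey class $\mathcal G^s$ consists of the smooth functions with $|h^{(m)}|\le M^{m+1}m!^s$ locally. It contains cutoff functions and is closed under differentiation, products, composition, and inversion where $h'\ne0$. Its compactly supported members have Fourier transforms of order $\exp(-\varepsilon|\zeta|^{1/s})$ for some $\varepsilon>0$ (Rodino, 1993; Komatsu, 1979).

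**Lemma A.1.**

*(a) $(X,Y)$ has a smooth density $p$ with all derivatives integrable. This also holds if an index equals one or a margin is totally skewed, provided the law is not concentrated on a line.*

*(b) $|H_\phi^{(m)}|\le\|\phi\|_\infty(Mm^{1/\alpha_1})^m$ for $m\ge1$. Thus $H_\phi\in\mathcal G^s$ for $s>\max(1,1/\alpha_1)$, and $H_\phi$ is entire of finite order if $\alpha_1>1$.*

*(c) If $\|(y\partial_y)^m\phi\|_\infty\le M^{m+1}m!^s$ for all $m$, where $s>1$, then $H_\phi\in\mathcal G^s$ on $\mathbb R\setminus\{0\}$.*

*Proof.* (a) If $\operatorname{Re}\psi(\xi,\eta)=0$, then $\xi x+\eta y\in2\pi\mathbb Z$ on the support of $\Lambda$. The support is a union of curves issuing from the origin, so $\xi x+\eta y=0$ there. Hence $(\xi,\eta)=0$. Scaling now gives $\operatorname{Re}\psi\ge(|\xi|^{\alpha_1}+|\eta|^{\alpha_2})/M$.

Removing the jumps of norm greater than one changes $\operatorname{Re}\psi$ by a bounded amount and leaves a smooth exponent with polynomially bounded derivatives. So $p$ is the convolution of a Schwartz function with a probability measure.

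(b) Let $p_t$ be the density at time $t$. Scaling gives $\|\partial_xp_t\|_1=Mt^{-1/\alpha_1}$. Now use $\partial_x^mp=(\partial_xp_{1/m})^{*m}$ and $|H_\phi^{(m)}|\le\|\phi\|_\infty\|\partial_x^mp\|_1$.

(c) The adjoint generator maps the Sobolev space $W^{2,1}$ to $L^1$. Thus $\partial_tp_t\in L^1$, with norm $M/t$ by scaling. As in (b), $\|\partial_t^mp_t\|_1\le(Mm/t)^m$. By assumption, $t\mapsto\phi(t^{-1/\alpha_2}\,\cdot)$ is of class $\mathcal G^s$ with values in $L^\infty$. Apply the product rule to

$$H_\phi(\pm t^{-1/\alpha_1})=\iint_{x\le\pm1}\phi(t^{-1/\alpha_2}y)\,p_t(x,y)\,dx\,dy. \qquad\square$$

### A.2. Indices above one

The construction of a common right factor below follows the idea of Eremenko and Rubel (1996). We also use two classical results on nonconstant entire functions $A$ and $h$.

- *Wiman's theorem* (Boas, 1954, Chapter 3): if $A$ has order less than $1/2$, then $\min_{|w|=R}|A(w)|$ is unbounded in $R$.
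- *Pólya's theorem* (Pólya, 1926): if $A\circ h$ has finite order, then $h$ is a polynomial or $A$ has order zero.

**Proposition A.1.** *If $\alpha_1,\tilde\alpha_1>1$, then $f$ is affine.*

*Proof. Step 1: choice of $\phi$.* After reflections, assume that $\Lambda$ charges the negative quadrant. By homogeneity and (2.2), $\mathbb P(U_2\le q\mid U_1\le q)$ has a positive limit. The laws $\mathbb P(U_2\in\cdot\mid U_1\le1/n)$ are therefore absolutely continuous, but not uniformly so. By the Vitali–Hahn–Saks theorem, they fail to converge on some Borel set. Hence there is an indicator $\phi$ such that $G=G_\phi$ satisfies

$$G(u)/u\ \text{ has no limit as }u\downarrow0. \tag{A.3}$$

*Step 2: factorization.* The functions $F$, $H=H_\phi$, $\tilde F$ and $\tilde H=\tilde H_{\tilde\phi}$ are entire, so $G$ is real analytic on $(0,1)$. Let $\mathcal S$ be its Riemann surface, consisting of all its analytic continuations including algebraic branch elements (Springer, 1957, Chapter 3). Remove the poles of the two coordinate functions $u$ and $G$. The resulting surface is connected and noncompact.

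Sending $x\in\mathbb C$ to the function element parametrized by $(F,H)$ near $x$ defines a nonconstant holomorphic map $\varpi:\mathbb C\to\mathcal S$. Define $\tilde\varpi$ in the same way. By (A.2), $\varpi=\tilde\varpi\circ f$ on $\mathbb R$.

By uniformization and Liouville's theorem, the universal cover of $\mathcal S$ is $\mathbb C$. Lift $\varpi$ and $\tilde\varpi$ to entire functions $h$ and $\tilde h$ with $h(0)=\tilde h(f(0))$. Let $A$ and $B$ be the pullbacks of $u$ and $G$ to the cover. Then

$$(F,H)=(A,B)\circ h,\qquad(\tilde F,\tilde H)=(A,B)\circ\tilde h,\qquad h=\tilde h\circ f\ \text{ on }\mathbb R.$$

It suffices to show that $h$ is affine, since the same argument applies to $\tilde h$.

*Step 3: $h$ is a polynomial.* Suppose $h$ is bounded on $(-\infty,0]$. Its limit points at $-\infty$ form a nonempty connected set of zeros of $A$, and hence a single point. Since $B/A$ is meromorphic, the bounded function $H/F=(B/A)\circ h$ converges at $-\infty$. This contradicts (A.3).

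Thus $h((-\infty,0])$ is an unbounded connected set on which $|A|\le1$. By Wiman's theorem, $A$ has positive order. By Pólya's theorem, $h$ is a polynomial.

*Step 4: $h$ has degree one.* Write $\alpha=\alpha_1$, $\omega=\sigma^{-1/\alpha}$ and $E(z)=\int_0^\infty e^{z\xi-\xi^\alpha}d\xi$. Fourier inversion gives

$$2\pi F'(x)=\omega E(-i\omega x)+\bar\omega E(i\bar\omega x).$$

The path of integration can be rotated by any angle smaller than $\pi/(2\alpha)$. Using $|e^{-w}-1|\le|w|$ for $\operatorname{Re}w\ge0$, we get $E(z)=-1/z+O(|z|^{-1-\alpha})$ on closed subsectors of $\{|\arg z|>\pi/2-\pi/(2\alpha)\}$.

The leading terms cancel in $F'$. Therefore $F'(x)=O(|x|^{-1-\alpha})$ away from two conjugate sectors of opening $\pi-\pi/\alpha$. These sectors avoid the real directions, because $|\arg\omega|<\pi/(2\alpha)$. Integrating along circles shows that $F\to1$ on an open arc of directions centered at $0$, and $F\to0$ on an open arc centered at $\pi$, locally uniformly in the direction. The half-lengths of these arcs add up to $\pi/\alpha>\pi/2$.

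Suppose that $h$ has degree $m\ge2$. Choose an $m$th root of unity $\zeta$ whose argument is within $\pi/m\le\pi/2$ of $\pi$. Near infinity, $h$ is the $m$th power of a univalent function. So there is a map $R$ with $h\circ R=h$ and $R(x)\sim\zeta x$. Then $F\circ R=F$, and $F\to1$ also on the first arc rotated by $\zeta$. This rotated arc meets the second arc, a contradiction. $\square$

### A.3. A composition lemma

Let $\alpha=\alpha_1<1$ and $1<s<1/\alpha$. A *cutoff* is a function $\varrho\in\mathcal G^s$ with compact support in $(-\pi,\pi)$ that equals one near $0$. Write $\varrho(x)=\int\check\varrho(\zeta)e^{i\zeta x}d\zeta$. The difference

$$\psi(n,\eta)-\psi(n+\zeta,\eta)=\int e^{inx+i\eta y}(e^{i\zeta x}-1)\,d\Lambda$$

is bounded by $M|\zeta|^\alpha$. It tends to zero as $n\to\infty$ by the Riemann–Lebesgue lemma, since the first margin of $\Lambda$ is absolutely continuous off zero. Dominated convergence gives

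$$e^{\psi(n,\eta)}\,\mathbb E[e^{inX+i\eta Y}\varrho(X)]=\int\check\varrho(\zeta)e^{\psi(n,\eta)-\psi(n+\zeta,\eta)}d\zeta\longrightarrow1, \tag{A.4}$$

and the left side is bounded uniformly in $n$ and $\eta$.

The next lemma is a Gevrey version of the theorem of Chover, Ney and Wainger (1973). The squaring argument in its proof is standard for differential subalgebras (cf. Gröchenig and Klotz, 2013).

**Lemma A.2.** *Let $k\in\mathcal G^s$ near $u_0=F(0)$. For every cutoff with sufficiently small support, as $n\to\infty$ through the integers,*

$$e^{\sigma n^\alpha}\,\mathbb E\big[e^{inX}\varrho(X)\,k(F(X))\big]\longrightarrow k(u_0).$$

*Proof.* Let $c=\operatorname{Re}\sigma$. For $2\pi$-periodic $h$, write $\hat h(n)=(2\pi)^{-1}\int_{-\pi}^\pi he^{inx}dx$. Let $\mathcal A$ be the space with norm $\|h\|=\sup_n|\hat h(n)|e^{c|n|^\alpha}$. Put $D(h)=\lim_{n\to+\infty}\hat h(n)e^{\sigma n^\alpha}$ when the limit exists.

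Let $\kappa=2^\alpha-1<\theta<1$. Interpolating between two bounds on $\hat h$ gives

$$N(h):=\sum_m|\hat h(m)|e^{c\kappa|m|^\alpha}\le M\|h\|^\theta\|h\|_\infty^{1-\theta}\le M\|h\|.$$

If $|m|\le|n-m|$, then $|n|^\alpha\le|n-m|^\alpha+\kappa|m|^\alpha$. Split the convolution sum according to which frequency is smaller in modulus. This yields

$$\|h_1h_2\|\le\|h_1\|N(h_2)+\|h_2\|N(h_1),\qquad D(h_1h_2)=D(h_1)h_2(0)+h_1(0)D(h_2).$$

The second formula holds by dominated convergence whenever its right side exists. Thus $\mathcal A$ is a Banach algebra up to a constant, and $\mathcal A_0=\{h:D(h)=0\}$ is a closed subalgebra containing the constants.

For real $h\in\mathcal A_0$, we have $e^{ith}\in\mathcal A_0$ and $\|e^{2ith}\|\le M\|e^{ith}\|^{1+\theta}$. Iteration gives

$$\log\|e^{ith}\|\le M\big(1+|t|^{\log_2(1+\theta)}\big).$$

Since $\log_2(1+\kappa)=\alpha$, we can choose $\theta$ with $\log_2(1+\theta)<1/s$. Extend $k$ from a neighborhood of $u_0$ to a compactly supported $\mathcal G^s$ function. Then $k\circ h=\int\check k(t)e^{ith}dt$ converges in $\mathcal A_0$.

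By (A.4), every cutoff satisfies $\varrho F'\in\mathcal A$ and $D(\varrho F')=1/(2\pi)$. Take one such product, subtract a $\mathcal G^s$ bump of the same integral supported away from zero, and integrate. Integration divides the coefficients by $n$, so we obtain a real $h\in\mathcal A_0$ that equals $F$ near zero. The product formula gives $D(\varrho F'\cdot k\circ h)=k(u_0)/(2\pi)$, which is the claim. $\square$

### A.4. Indices below one

Continue to assume $\alpha=\alpha_1<1$. Write $Y=Y_0+Y_1$, where $Y_0$ collects the jumps with $x=0$, compensated if $\alpha_2>1$. Then $Y_0$ is independent of $(X,Y_1)$. Put

$$\varphi_0(\eta)=\mathbb Ee^{i\eta Y_0},\qquad\varphi(\eta)=\mathbb E[e^{i\eta Y}\mid X=0].$$

With $b(\xi)=\int(e^{i\xi x}-1)y\,d\Lambda$ if $\alpha_2>1$, and $b=0$ otherwise,

$$\psi(n,0)-\psi(n,\eta)=i\eta b(n)+\int e^{inx}\big(e^{i\eta y}-1-i\eta y\mathbf 1_{\alpha_2>1}\big)\,d\Lambda .$$

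The integral is bounded by $M|\eta|^{\alpha_2}$. By the Riemann–Lebesgue lemma, it converges to its part over $\{x=0\}$. So (A.4) yields

$$e^{\sigma n^\alpha}\mathbb E[e^{inX+i\eta Y}\varrho(X)]=e^{i\eta b(n)}\{\varphi_0(\eta)+o(1)\}, \tag{A.5}$$

where the term in braces is bounded by $M\exp(M|\eta|^{\alpha_2})$.

**Lemma A.3.** *Let $1<s<1/\alpha$. The following statements cannot both hold.*

*(i) $|\varphi|=|\varphi_0|$.*

*(ii) Either $\alpha_2>1$, or there is a finite set such that $G_\phi\in\mathcal G^s$ near $u_0$ for every $\phi\in\mathcal G^s$ with compact support avoiding that set.*

*Proof.* Assume both. We have $\varphi(\eta)=\varphi_0(\eta)\,\mathbb E[e^{i\eta Y_1}\mid X=0]$, and $\varphi_0$ has no zeros. By (i), the conditional law of $Y_1$ has no density. Lemma A.1(a) then forces $(X,Y_1)$ onto a line. Hence $Y=aX+Y_0$ up to a constant. The copula is nontrivial, so $a\ne0$, $Y_0$ is nondegenerate, and $\alpha_2=\alpha<1$.

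Since $Y_0$ has a smooth density, we can choose a real $\phi$ as in (ii) such that $J(x)=\mathbb E\phi(ax+Y_0)$ has $J'(0)\ne0$. Now $J\in\mathcal G^s$ and $J=G_\phi'\circ F$. Therefore $F=(G_\phi')^{-1}\circ J$ is $\mathcal G^s$ near zero. As $1/s>\alpha$, this contradicts (A.4) with $\eta=0$. $\square$

**Proposition A.2.** *If $\min(\alpha_1,\tilde\alpha_1)<1$, then $f$ is affine.*

*Proof. Step 1: the indices agree.* By symmetry, suppose that $\alpha=\alpha_1<\min(1,\tilde\alpha_1)$. Choose $\max(1,1/\tilde\alpha_1)<s<1/\alpha$. By (A.2) and Lemma A.1(b) for $\tilde{\mathbf L}$, we have $G_\phi\in\mathcal G^s$ for every bounded $\phi$.

Apply Lemma A.2 to $k=G'_\phi$ with $\phi(y)=e^{i\eta y}$. It shows that (A.5) converges to $\varphi(\eta)$. Multiplying the relations for $\eta$ and $-\eta$ cancels $b(n)$ and gives $|\varphi|^2=|\varphi_0|^2$. This contradicts Lemma A.3.

*Step 2: reduction for the skewness.* Step 1 and Proposition A.1 also apply to the second coordinate. So either $\alpha_2=\tilde\alpha_2<1$, or both indices exceed one and $g$ is affine. In the latter case $g$ is linear, because both means are zero.

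Suppose that $\beta_1\ne\tilde\beta_1$. By (A.1), $\tilde F^{-1}(u_0)\ne0$. Fix $s>1$ with $s\alpha<1$, and with $s\alpha_2<1$ if $\alpha_2<1$. Lemma A.1(c) and (A.2) show that $G_\phi\in\mathcal G^s$ near $u_0$ whenever $\tilde\phi$ satisfies the hypothesis of Lemma A.1(c). Suppose in addition that

$$b\equiv0\qquad\text{and}\qquad\int|\check\phi(\eta)|e^{M|\eta|^{\alpha_2}}d\eta<\infty\ \text{ for all }M.$$

Integrating (A.5) against $\check\phi$ and comparing with Lemma A.2 then gives

$$\mathbb E[\phi(Y)\mid X=0]=\mathbb E\phi(Y_0). \tag{A.6}$$

*Step 3: the case $\alpha_2<1$.* Here $b\equiv0$. By Lemma A.1(c) with the coordinates exchanged and $\phi=1$, the map $g$ is a $\mathcal G^s$ diffeomorphism outside $\{0,g^{-1}(0)\}$. Step 2 thus applies to every $\phi\in\mathcal G^s$ with compact support avoiding these two points.

The two probability laws in (A.6) therefore agree off two points. The first has a density, so they are equal. This contradicts Lemma A.3.

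*Step 4: the case $\alpha_2>1$.* Scaling gives $b(\xi)=b(1)\xi^\gamma$ for $\xi>0$, where $\gamma=\alpha(1-1/\alpha_2)>0$. Differentiating $e^{-\psi}$ at $\eta=0$ gives $\mathbb E[Ye^{i\xi X}]=b(\xi)e^{-\psi(\xi,0)}$. For the second process, Fourier inversion yields

$$\mathbb E[\tilde Y\mid\tilde X=x]\,\tilde F'(x)=\frac1\pi\operatorname{Re}\int_0^\infty\tilde b(1)\,\xi^\gamma e^{-ix\xi-\tilde\sigma\xi^\alpha}d\xi .$$

The substitution $\xi\mapsto\xi/|x|$ shows that this is real analytic for $x\ne0$. Hence $k(u)=\mathbb E[Y\mid F(X)=u]$ is $\mathcal G^s$ near $u_0$.

By Lemma A.2, $e^{\sigma n^\alpha}\mathbb E[Ye^{inX}\varrho(X)]$ is bounded. The computation in (A.4) shows that it equals $n^\gamma\{b(1)+o(1)\}$. Thus $b\equiv0$.

Step 2 now applies to all translates $\phi$ of $e^{-y^2}$. Indeed, $\alpha_2<2$ gives the integrability condition. Also, $\tilde\phi$ is holomorphic and bounded on $\{|\operatorname{Im}y|<|\operatorname{Re}y|/2\}$, so Cauchy's estimates give the hypothesis of Lemma A.1(c). These test functions determine a law, so $\varphi=\varphi_0$. This contradicts Lemma A.3. $\square$

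### A.5. Completion of the proof

By Propositions A.1 and A.2, the two processes have the same $j$th margin up to location and scale whenever $j$ is linked. If all components are linked, equality of the copulas gives the assertion at time one, and hence for the processes.

If $j$ is not linked, Lemma A.1(a) shows that every other component is either a multiple of $L_j$ plus a drift, or independent of $L_j$. Components of the second kind share no jumps with $L_j$, so they are jointly independent of it. Replace $L_j$, also in its multiples, by any independent two-sided stable process. This preserves the copula. $\square$

## Appendix B. Proofs for Section 3.2

Relabel $(j,k)$ as $(1,2)$ and put $(X,Y)=(L_1(1),L_2(1))$. Let $T_j^0$ be the maps (2.1), and let $\lambda^0(\pm y)=\alpha_2c_2^\pm y^{-1-\alpha_2}$ for $y>0$. Regular variation gives, locally uniformly away from zero,

$$T_j(rz)/a_j(r)\to T_j^0(z),\qquad r\,a_2(r)\lambda_2(a_2(r)y)\to\lambda^0(y). \tag{B.1}$$

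By homogeneity, the $\Lambda^\star$-conditional law of $z_1$ given $z_2\ne0$ is that of $|z_2|Z_{\operatorname{sgn}z_2}$, for two fixed random variables $Z_\pm$. Let $W_y$ have the resulting law of $T_1^0(z_1)$ given $T_2^0(z_2)=y$. Then $W_y\overset d=|y|^{\alpha_2/\alpha_1}W_{\operatorname{sgn}y}$. A prime on $W$ denotes an independent version.

**Lemma B.1.** *Let $X$ be the value at time one of a real Lévy process whose Lévy measure $\nu$ integrates $x^2\wedge|x|^a$, where $0<a\le1$. Let $X^h$ be $X$ minus its jumps of modulus greater than $h$. Then $\mathbb P(|X^h|>xh)\le Mh^{-ax}$ for $h\ge1$ and $x>0$. The constant depends only on bounds for that integral, the drift and the Gaussian variance.*

*Proof.* Put $t=a\log h/h\le1$. For $1<|x|\le h$, convexity gives $e^{t|x|}-1\le(|x|/h)h^a\le|x|^a$. Hence

$$\mathbb Ee^{\pm tX^h}\le\mathbb Ee^{|X^1|}\exp\int_{|x|>1}|x|^a\,d\nu .$$

Apply Markov's inequality. $\square$

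The next lemma is a bivariate form of the local single-big-jump principle (Asmussen, Foss and Korshunov, 2003; Armendáriz and Loulakis, 2011). For $\varepsilon>0$, let $w(x)=(|x|-\varepsilon)_+$. Let $S_r$ be the sum of $w(x/a_1(r))$ over the jumps $x$ of $L_1$ up to time one.

**Lemma B.2.** *For a bounded interval $I$ of positive length, $\mathbb P(Y\in y+I)\sim|I|\lambda_2(y)$ as $|y|\to\infty$. If $y_r/a_2(r)\to y\ne0$, then given $Y\in y_r+I$, the pair $(X/a_1(r),S_r)$ converges in law to $(W_y,w(W_y))$.*

*Proof.* For small $\delta>0$, Lemma B.1 shows that the part of $\{Y\in y+I\}$ on which no jump of $L_2$ exceeds $\delta|y|$ in modulus has probability $o(\lambda_2(y))$. By the Mecke formula, the remaining part has probability at most

$$\int_I\mathbb E\big[\lambda_2(y+u-Y);\ |y+u-Y|>\delta|y|\big]\,du\sim|I|\lambda_2(y).$$

Dominated convergence applies here because $\sup_{|v|>\delta|y|}\lambda_2(v)=O(\lambda_2(y))$.

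Let $\mathcal K$ be the event that $X$, $Y$ and all jumps of both components are bounded by $R$. Consider the event that $Y\in y+I$ and that deleting one jump leaves a configuration in $\mathcal K$. For large $|y|$ this jump is unique. The Mecke formula gives the event probability

$$\int_I\mathbb E[\lambda_2(y+u-Y);\mathcal K]\,du\sim\mathbb P(\mathcal K)\,|I|\lambda_2(y).$$

Letting $R\to\infty$ proves the first claim. It also shows that this event has limiting conditional probability arbitrarily close to one.

On this event, with $y=y_r$, the deleted jump has second coordinate $y_r+O(1)$. Its first coordinate is $T_1(|z|Z_{\operatorname{sgn}z})$, where $z=T_2^{-1}(y_r+O(1))$ and $Z_\pm$ is independent of the rest. The second claim follows from (B.1). $\square$

*Proof of Theorem 3.2.* Put $r=1/q$, $I=(Q_2(v),Q_2(v')]$ and $J_r=[Q_1(q),Q_1(1-q)]$. The margins are continuous because the activity is infinite. So the event in the theorem is almost surely $\mathcal E_r=\{X\notin J_r,\ Y\in I\}$.

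Applying the first part of Lemma B.2 to $X$ and summing over unit intervals gives $\mathbb P(\pm X>x)\sim\Lambda(\pm x_1>x)$. Hence $J_r/a_1(r)\to J:=[T_1^0(-1),T_1^0(1)]$.

Choose $\varepsilon$ so small that $[-2\varepsilon,2\varepsilon]\subset J$ and, by Lemma B.1, $\mathbb P(\mathcal E_r,S_r=0)=o(r^{-2}/a_2(r))$. Write $w_r=w(T_1(rz_1)/a_1(r))$, with the convention $0/0=0$. The Mecke formula and homogeneity give

$$\mathbb P(\mathcal E_r,S_r>0)=\frac1r\int\mathbb E\Big[\frac{w_r}{w_r+S_r};\ X+T_1(rz_1)\notin J_r,\ Y+T_2(rz_2)\in I\Big]\Lambda^\star(d\mathbf z). \tag{B.2}$$

For large $r$, the integrand vanishes unless $|z_1|$ exceeds a fixed positive constant. It is at most $P(rz_2)$, where $P(z)=\mathbb P(Y+T_2(z)\in I)$. By Lemma B.2, $P$ is bounded and regularly varying at $\pm\infty$ with index $-1-1/\alpha_2$, and $P(\pm r)$ is of order $1/(ra_2(r))$. The uniform convergence theorem for regularly varying functions gives

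$$r\,a_2(r)P(rz_2)\le M(1+|z_2|^{-p}).$$

By (3.1), dominated convergence applies to (B.2).

The variable $W_y+W'_{-y}$ has the law of $|y|^{\alpha_2/\alpha_1}(W_1+W'_{-1})$. So for almost every $y$, it lies in $\partial J$ with probability zero. Lemma B.2 now yields

$$r^2a_2(r)\,\mathbb P(\mathcal E_r)\to|I|\int_{\mathbb R}\lambda^0(y)\lambda^0(-y)\,\mathbb E\Big[\frac{w(W_y)}{w(W_y)+w(W'_{-y})};\ W_y+W'_{-y}\notin J\Big]dy .$$

The denominator is positive on the indicated event, and the weights for $y$ and $-y$ add up to one. The limit is thus $K|I|$, where

$$K=\int_0^\infty\lambda^0(y)\lambda^0(-y)\,\mathbb P(W_y+W'_{-y}\notin J)\,dy<\infty .$$

If $K=0$, then $W_1+W'_{-1}=0$ almost surely. By independence, $W_{\pm1}=\pm a$ for a constant $a$. By (3.1), the bivariate PLM has no mass on $\{z_2=0\}$. It is then carried by two rays on which $z_1z_2$ has the same sign. The marginal constraints force these rays to form a diagonal, which Assumption 3.1(ii) excludes. $\square$

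*Proof of Corollary 3.1.* Assumption 3.1 is preserved by linear time changes, so take $s=t=1$. By Theorem 3.2, the copula determines all ratios of differences of $Q_k$. Thus $\tilde Q_k=a_kQ_k+b_k$ with $a_k>0$, and the joint laws agree accordingly. For IHR processes, (2.2) and (2.4) determine $\Gamma$ and $(\mu_{jk})$. The latter is the mean-value parameter of the Ising exponential family and determines $\Psi$. $\square$

*Proof of Corollary 3.2.* Only necessity needs proof. Corollary 3.1 gives $L_j(t)\overset d=aL_j(s)+b$. So each tail $\bar\nu(x)=\Lambda(\pm x_j>x)$ satisfies $\bar\nu(ax)=(s/t)\bar\nu(x)$. Regular variation forces $a^{\alpha_j}=t/s>1$, and

$$\bar\nu(x)/\bar\nu(1)=\bar\nu(a^mx)/\bar\nu(a^m)\to x^{-\alpha_j},\qquad m\to\infty .$$

The tails are therefore exact powers, and $\alpha_j<2$ because $\Lambda$ is a Lévy measure. The Gaussian variance satisfies $t\Sigma_{jj}=sa^2\Sigma_{jj}$. Since $a^2>t/s$, it vanishes. $\square$

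## Appendix C. Proof of Theorem 4.1

Consider a bivariate IHR vector $(X_1,X_2)$ with parameter $\vartheta$. Normalize $c_k^\pm=1\pm\beta_k$, and take zero drift with respect to the truncation function $(\sin x_1,\sin x_2)$. For $z_k\ne0$, let $E_k=\{X_k/T_k(rz_k)>1\}$.

**Lemma C.1.** *As $r\to\infty$, the following limits hold locally in $C^1$ as functions of $(\vartheta,z_1,z_2,y,y')$ with $y<y'$:*

$$r\,\mathbb P(E_k)\to1/|z_k|,\qquad r\,\mathbb P(E_1\cap E_2)\to\Lambda^\star(\mathbf w:\ w_1/z_1>1,\ w_2/z_2>1),$$

$$r^{2+1/\alpha_2}\,\mathbb P(E_1,\ y<X_2\le y')\to K(\vartheta,z_1)(y'-y),\qquad K(\vartheta,z_1)>0 .$$

*Proof.* All bounds are locally uniform in these variables. We call a quantity *negligible* if it decays faster than every power of $r$.

*Step 1: the errors are $O(r^{-\delta})$ for some $\delta>0$.* Fix a small $\varepsilon>0$. Call a jump $(T_1(w_1),T_2(w_2))$ *large* if $|w_2|>r^{1-4\varepsilon}$. The number $N$ of large jumps is Poisson with mean $\nu=2r^{4\varepsilon-1}$. Subtracting these jumps from $(X_1,X_2)$ leaves a remainder $(R_1,R_2)$ that is independent of them.

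By (2.3), $\Lambda^\star(|w_1|>r^a,\ |w_2|\le r^{a'})$ is negligible whenever $a'<a$. In particular, outside a negligible event, all remaining jumps have $|w_1|\le r^{1-3\varepsilon}$. By Lemma B.1 we may therefore assume $|R_k|\le r^{(1-2\varepsilon)/\alpha_k}$. Then $N=0$ contributes to none of the three probabilities.

In the first two, $N\ge2$ contributes $O(r^{8\varepsilon-2})$. For $N=1$, the remainder changes the thresholds by a relative amount $O(r^{-\varepsilon})$, and the requirement that the jump be large has a negligible effect. Both limits are Lipschitz in $1/|z_k|$, which gives the claimed errors.

In the third probability, $N=1$ requires $|w_1|\ge r/M$ and $|w_2|\le Mr^{1-2\varepsilon}$, which is negligible. For $N\ge3$, integrate over the second coordinate of one large jump. This gives the bound

$$M\nu^2\sup_{v\text{ large}}\lambda_2(v)=O\big(r^{-(1-4\varepsilon)(3+1/\alpha_2)}\big),$$

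which is sufficient for small $\varepsilon$.

For $N=2$, rescale coordinate $k$ by $r^{1/\alpha_k}$. The contribution is $e^{-\nu}r^{-2-1/\alpha_2}(y'-y)$ times an average, over values $\delta_1,\delta_2=O(r^{-\varepsilon})$, of

$$\frac12\int\lambda_2(v)\lambda_2(\delta_2-v)\,\mathbb P\big\{(W_v+W'_{\delta_2-v}+\delta_1)/T_1(z_1)>1\big\}\,dv. \tag{C.1}$$

The integral is restricted to those $v$ for which both jumps are large. Define $K(\vartheta,z_1)$ as the unrestricted integral with $\delta_1=\delta_2=0$. It is positive because the signed log-normal variables $W_v$ have full support.

The range $|v|\le r^{-\varepsilon/7}$ is negligible in both integrals, by the log-normal tails. In (C.1), this also uses that the restriction bounds the densities by a power of $r$.

For $|v|>r^{-\varepsilon/7}$ the restriction is void. Setting $\delta_1=\delta_2=0$ changes the density by a relative amount $O(r^{-6\varepsilon/7})$. It changes the probability by $O(r^{-6\varepsilon/7})$ as well, since it amounts to rescaling two signed log-normal variables by factors $1+O(r^{-6\varepsilon/7})$. The integral of $\lambda_2(v)\lambda_2(-v)$ over this range is $O(r^{5\varepsilon/7})$. So (C.1) equals $K(\vartheta,z_1)+O(r^{-\varepsilon/7})$.

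*Step 2: bounds on derivatives.* Consider $(e^{s_1}X_1,e^{s_2}X_2)$ for $\mathbf s$ near zero. On each quadrant, its Lévy density is the exponential of a quadratic polynomial in $\log|x_1|$ and $\log|x_2|$, with coefficients smooth in $(\vartheta,\mathbf s)$. Each parameter derivative multiplies this density by a polynomial in the logarithms. By (2.3), the result still integrates $1\wedge|\mathbf x|^2$.

Each parameter derivative of the characteristic exponent is thus of Lévy–Khintchine form with a signed measure. As a Fourier multiplier, it maps $W^{m+2,1}$ boundedly to $W^{m,1}$ for every $m$. The proof of Lemma A.1(a) is locally uniform in the parameters. Hence all derivatives of the probability density in $(\vartheta,\mathbf s,\mathbf x)$ are bounded in $L^1$.

All derivatives of $\log|T_k(rz_k)|$ are $O(\log r)$. Consequently, all derivatives of the three left sides in the lemma are $O(r^b)$, with an exponent $b$ that does not depend on the order of the derivative.

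*Step 3: interpolation.* Let $u$ be the difference between a left side at $r$ and at $r'\in[r,2r]$. On a compact box, the Landau–Kolmogorov inequality gives

$$\|u\|_{C^1}\le M\|u\|_{C^0}^{1-1/m}\|u\|_{C^m}^{1/m}=O(r^{-\delta/2})$$

for large $m$. Summing over dyadic scales proves convergence in $C^1$. $\square$

*Proof of Theorem 4.1.* By Step 2 and positivity of the marginal densities, $Q_k(v)$ and $C_\vartheta(u,v)$ are smooth in $\vartheta$. We first show that the gradients $\nabla_\vartheta C_\vartheta(u,v)$ span $\mathbb R^6$ at every $\vartheta_0$. Suppose that a directional derivative at $\vartheta_0$, denoted by a dot, annihilates all $C_\vartheta(u,v)$.

By the first limit in Lemma C.1 and the implicit function theorem, the quantiles of $X_k$ at levels $1/r$ and $1-1/r$ are $T_k(rz_r^\mp(\vartheta))$, where $z_r^\mp\to\mp1$ in $C^1$. Insert these into the second limit. All four corner coefficients then have derivative zero, and (2.4) gives $\dot\Gamma=\dot\mu=0$.

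The third limit shows that, in $C^1$,

$$\frac{\mathbb P(U_1>1-1/r,\ v<U_2\le v')}{\mathbb P(U_1>1-1/r,\ 1/4<U_2\le3/4)}\longrightarrow\frac{Q_2(v')-Q_2(v)}{Q_2(3/4)-Q_2(1/4)} .$$

The left side has derivative zero, so $\dot Q_2=aQ_2+b$ for constants $a$ and $b$. Equivalently, the distribution function satisfies $\dot F_2=-(ax+b)F_2'$. Taking Fourier transforms, the characteristic exponent of $X_2$ satisfies

$$\dot\psi_2(\xi)=a\xi\psi_2'(\xi)-ib\xi,\qquad\xi>0 .$$

Here $\operatorname{Re}\psi_2(\xi)=c(\alpha_2)\xi^{\alpha_2}$, with $c>0$ not depending on $\beta_2$. Comparing real parts gives $\dot\alpha_2=0$, from the term $\xi^{\alpha_2}\log\xi$, and then $a=0$. Next, $\partial\psi_2/\partial\beta_2$ is a nonzero multiple of $\xi^{\alpha_2}-\xi$, or of $\xi\log\xi$ if $\alpha_2=1$. It is not linear, so $\dot\beta_2=0$. By symmetry, $\dot\alpha_1=\dot\beta_1=0$, and the direction is zero.

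Choosing six points with linearly independent gradients, we obtain

$$|\vartheta-\vartheta_0|\le M\|C_\vartheta-C_{\vartheta_0}\|_\infty$$

near $\vartheta_0$. Corollary 3.1, continuity and compactness extend this bound to all $\vartheta\in\Omega_0$. Hence

$$|\widehat\vartheta_{jk}-\vartheta_{jk}|\le2M\|\widehat C_{jk}-C_{\vartheta_{jk}}\|_\infty=O_P(n^{-1/2}).$$

The last bound follows from Donsker's theorem and the Lipschitz continuity of copulas.

Finally, $\Theta$ is a smooth function of $\Gamma$ near a strictly conditionally negative definite matrix. The map from $\Psi$ to $(\mu_{jk})_{j<k}$ is the mean-value map of a regular minimal exponential family, and hence a diffeomorphism onto an open set. So $\widehat\Theta$ and $\widehat\Psi$ inherit the rate. Graph recovery follows from Theorem 3.1 of Brück et al. (2026). $\square$
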